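# Barrier feedback turns exponential string instability into quadratic growth in collinear leader-follower formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the constructive barrier feedback of Tang, Cunha, Hamel and Silvestre scales with the length of a formation. We consider $n$ identical double integrators moving on a line behind a leader whose acceleration is known. Each follows its predecessor at constant spacing, using a constant-gain PD law and a damping term that is singular at contact. Without that term, errors are known to grow exponentially in $n$. We prove that any positive barrier gain reduces the growth to $O(n^2)$, for bounded initial errors, initial clearances bounded away from zero, and disturbances below an explicit level. The order $n^2$ is attained without disturbances from one bounded initial condition, and also from the desired formation under arbitrarily small disturbances. The improvement has a cost. With the divergent flow $\dot d/d$, that initial condition produces a clearance $e^{-\Theta(n^2)}$ and a peak input $e^{\Theta(n^2)}$, larger than any input of the linear chain. With $\dot d/d^\beta$, $\beta>1$, both quantities are polynomial, and we find their exact orders. In three dimensions, exponential growth survives the original radial barrier. Three planar barriers restore the bounds for straight formations that start on their safe side.

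## I. INTRODUCTION

Leader-follower chains are among the simplest architectures for coordinating many robots, since each robot senses only its predecessor. A controller for such a chain must keep neighbors apart. It must also prevent errors from growing too quickly as they travel along the chain. These two requirements are usually assigned to different parts of the design.

For the first requirement, Tang, Cunha, Hamel and Silvestre [1] add the *divergent flow* $\dot d/d$ to a nominal tracking law, where $d$ is the clearance to the predecessor. Their fully distributed controller, and its collision avoidance and asymptotic stability, are analyzed for a fixed number of agents. The platooning design in [2] uses the same term along a road, but feeds forward the predecessor's acceleration, which decouples the links. Choi, Kalise and Peters [8] obtain collision avoidance and pattern formation for strings with singular interactions, and leave the dependence on the number of agents for future research.

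The second requirement is the subject of string stability. With identical linear controllers, constant spacing and predecessor information only, disturbances are amplified exponentially along the chain [3], [4]. Hao and Barooah [4] also treat nonlinear controllers, but estimate their amplification by simulation. Farnam and Sarlette [5] prove that errors grow at least linearly under identical discrete-time controllers that use local relative measurements. Stronger guarantees are available when vehicles also measure their own velocity [6], [7].

This paper asks what the barrier does to string instability. One might expect little effect, because its linearization only increases a derivative gain, and no such gain removes exponential amplification. We show that:

1. On a line, the worst-case error has order exactly $n^2$, under the bounds on initial data and disturbances stated below.
2. The worst-case peak input of the divergent flow is then $e^{\Theta(n^2)}$, once the bound on the initial data is large enough. With $\dot d/d^\beta$, $\beta>1$, it is $\Theta(n^{4+2/(\beta-1)})$.
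3. In space, a helical wave passes through the radial barrier with its full exponential amplification. A componentwise barrier prevents this.

We are not aware of an earlier sharp growth law for a nonlinear constant-spacing chain of identical predecessor-following controllers that use relative measurements only.

Two ideas are borrowed. The integrated form of the barrier term is used in the proof of [1, Lemma 1]. It goes back to car-following theory [9], [10], and underlies the gluey contact model for lubricated particles [11], [12]. Our lower bounds exploit the finite speed at which information crosses a chain, as in [5]. Here that speed has to be established, because the damping is unbounded.

Section II describes the model. Section III states the results on a line, and Section IV treats three dimensions. Section V concludes. Proofs are given in the Appendix.

## II. PRELIMINARIES

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on time, on the agent, or on $n$.

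The leader has index $0$. The followers $i=1,\dots,n$ obey
$$\ddot p_i=u_i+\xi_i,\qquad p_i\in\mathbb R^3,$$
where $\xi_i$ is a piecewise continuous disturbance. For a safety distance $r>0$, set
$$e_i=p_i-p_{i-1},\qquad \nu_i=\dot e_i,\qquad g_i=e_i/\|e_i\|,\qquad d_i=\|e_i\|-r .$$

**Assumption 1.** The only neighbor of follower $i$ is agent $i-1$. The desired edges are $e_i^*=(r+\delta)g^*$, with $\delta>0$ and $g^*$ a constant unit vector. The leader follows its reference exactly, and the reference acceleration $u^*=\ddot p_0$ is known to all agents.

Let $\tilde e_i=e_i-e_i^*$ and $\tilde p_i=\tilde e_1+\dots+\tilde e_i$. The controller is
$$u_i=u_i^n-k_o\,g_i\,\frac{\dot d_i}{d_i^{\beta}},\qquad u_i^n=u^*-k_p\tilde e_i-k_v\nu_i, \tag{1}$$
with $k_p,k_v,k_o>0$ and $\beta\ge1$. The superscript in $u_i^n$ stands for "nominal". For $\beta=1$, this is the fully distributed controller of [1] for a translating formation, with constant gains in place of state-dependent ones.

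Clearances and inputs will be measured by the functions
$$\Delta(s)=\begin{cases}e^{-s},&\beta=1,\\ s^{-1/(\beta-1)},&\beta>1,\end{cases}\qquad U(s)=s\,\Delta(s)^{-\beta}.$$

## III. ERROR PROPAGATION IN COLLINEAR FORMATIONS

**Assumption 2.** Initially $e_i=(r+d_i)g^*$, and the vectors $\nu_i(0)$ and $\xi_i(t)$ are parallel to $g^*$. For some $B\ge1$ and $0\le\epsilon<k_p\delta$, and for all $i$ and $t$,
$$1/B\le d_i(0)\le B,\qquad \|\nu_i(0)\|\le B,\qquad \|\xi_i(t)\|\le\epsilon .$$

The restriction on $\epsilon$ is natural. A constant push larger than $k_p\delta$ overcomes the nominal restoring force at contact.

**Problem 1.** Under Assumptions 1 and 2, determine how the largest error, the smallest clearance and the largest input depend on $n$.

The agents stay on a line as long as all $d_i$ are positive. We rescale time and length so that $k_p=\delta=1$, which changes only constants. This normalization is used in this section and in Appendices A–D. Define
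$$z_i=d_1+\dots+d_i,\qquad v_i=-\dot z_i,\qquad \eta_i=-g^{*\top}\xi_i,\qquad z_0=v_0=0 .$$
Thus $z_i$ is the total free space between agent $i$ and the leader, and $v_i$ is the speed at which the agent approaches the leader. Let
$$F(d)=k_v(d-1)+k_o\int_1^d\rho^{-\beta}\,d\rho .$$
This function is increasing and concave, with $F(1)=0$ and $F(0^+)=-\infty$. The closed loop is
$$\dot d_i=v_{i-1}-v_i,\qquad \dot v_i=d_i-1+F'(d_i)\dot d_i+\eta_i, \tag{2}$$
and $\|u_i-u^*\|=|d_i-1+F'(d_i)\dot d_i|$. In terms of $w_i=v_i-F(d_i)$, it becomes
$$\dot z_i=-w_i-F(d_i),\qquad \dot w_i=d_i-1+\eta_i,\qquad d_i=z_i-z_{i-1}. \tag{3}$$

### A. Upper bounds

The nominal law can pull an agent forward with any force. Because $d_i>0$, its position term can push the agent backward only with a bounded force. The following lemma exploits this asymmetry.

**Lemma 1.** Let Assumptions 1 and 2 hold. Put $\kappa=(1-\epsilon)/2$ and $M=\max\{B,\,2/k_v,\,-F(\kappa)\}$. As long as the solution exists with positive clearances, the following assertions hold for every follower:

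1. $v_i\ge-Mi$ and $w_i\ge-Ci$;
2. $0<d_i\le z_i\le Ci^2$;
3. whenever $w_i\ge0$,
$$w_i\dot w_i\le d_i(v_i+Mi)-\kappa w_i. \tag{4}$$

The proof is in Appendix A. Forward velocities are harder to bound, since successive waves can increase $w_i$ repeatedly. They are controlled by a Lyapunov function that involves all the agents ahead of $i$.

**Theorem 1.** Under Assumptions 1 and 2, the closed loop with controller (1) has a solution for all $t\ge0$. There is a constant $C$, depending only on the gains, $\beta$, $\delta$, $B$ and $\epsilon$, such that for every follower $i$ and all $t\ge0$:

1. $\|\tilde p_i\|$, $\|\dot{\tilde p}_i\|$, $\|\tilde e_i\|$ and $\|\nu_i\|$ are at most $Ci^2$;
2. $d_i\ge\Delta(Ci^2)$;
3. $\|u_i-u^*\|\le U(Ci^2)$.

The proof is in Appendix B.

### B. Matching lower bounds

**Theorem 2.** Let Assumption 1 hold, with any positive gains and any $\beta\ge1$. There are constants $B,c>0$ and one infinite sequence of initial states, satisfying Assumption 2 with $\epsilon=0$, such that for all large $n$:

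1. $\sup_t\|\tilde e_n\|\ge cn^2$ and $\sup_t\|\nu_n\|\ge cn^2$;
2. $\inf_t d_n\le\Delta(cn^2)$;
3. $\sup_t\|u_n-u^*\|\ge U(cn^2)$.

The proof is in Appendix C. Informally, the tail of the chain starts with half the desired clearance and brakes in unison. Agent $n$ keeps braking for a time of order $n$, and so falls behind by a distance of order $n^2$. A wave then reaches it. The agent recovers most of that distance in a bounded time and is stopped by the barrier.

The constant $B$ in Theorem 2 may be large. The next result shows that large initial errors are not needed for quadratic growth.

**Theorem 3.** Let Assumption 1 hold and let $0<\epsilon<k_p\delta$. There is $c>0$ with the following property. For all large $n$, some disturbances parallel to $g^*$, with $\|\xi_i\|\le\epsilon$, produce from the initial state $\tilde e_i=\nu_i=0$ a motion with
$$\max_{i\le n}\sup_t\|\tilde e_i\|\ge cn^2,\qquad \min_{i\le n}\inf_t d_i\le\Delta(cn^2).$$

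The proof is in Appendix D.

The table lists the worst cases under Assumption 2, for $\epsilon>0$ and $B$ large enough. In the first row, the upper bounds hold because the chain is a cascade of identical stable linear systems. The lower bound in that row is the classical one [3], [4].

| Barrier | Largest error | Smallest clearance | Largest $\Vert u_i-u^*\Vert$ |
|---|---|---|---|
| none | $e^{\Theta(n)}$ | no guarantee | $e^{O(n)}$ |
| $\dot d/d$ | $\Theta(n^2)$ | $e^{-\Theta(n^2)}$ | $e^{\Theta(n^2)}$ |
| $\dot d/d^\beta$, $\beta>1$ | $\Theta(n^2)$ | $\Theta(n^{-2/(\beta-1)})$ | $\Theta(n^{4+2/(\beta-1)})$ |

Within the family $\beta\ge1$, the divergent flow is the only barrier whose worst-case input is not polynomial.

## IV. FORMATIONS IN THREE-DIMENSIONAL SPACE

The barrier in (1) vanishes on motions that preserve edge lengths, and such motions can carry the instability. Let
$$H(s)=\frac{k_p+k_vs}{s^2+k_vs+k_p},\qquad \gamma=\max_\omega|H(\mathrm j\omega)| .$$
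Then $\gamma>1$, because $|H(\mathrm j\omega)|>1$ for $0<\omega^2<2k_p$.

**Proposition 1.** Consider controller (1) under Assumption 1. For every $\epsilon>0$ and $n\ge2$, some disturbances in $\mathbb R^3$ with $\|\xi_i\|\le\epsilon$ produce, from $\tilde e_i=\nu_i=0$, a motion with $\sup_t\|\tilde e_n\|\ge c\,\epsilon\,\gamma^n$.

The proof is in Appendix E.

To remove this mode, fix a common orthonormal basis $q_1=g^*,q_2,q_3$ and use
$$u_i=u_i^n-k_o\sum_{k=1}^3q_k\frac{\dot d_{i,k}}{d_{i,k}^{\beta}},\qquad d_{i,k}=\delta+q_k^\top\tilde e_i. \tag{5}$$

**Corollary 1.** Consider controller (5) under Assumption 1. Suppose that $1/B\le d_{i,k}(0)\le B$, $\|\nu_i(0)\|\le B$ and $\|\xi_i\|\le\epsilon<k_p\delta$ for all $i,k$. Then the conclusions of Theorem 1 hold in $\mathbb R^3$, and any two agents remain more than $r$ apart. In particular, errors and inputs $u_i-u^*$ are polynomially bounded when $\beta>1$.

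Indeed, after rescaling, each component obeys (2), so Theorem 1 applies three times. For $j<i$ we also have $\|p_i-p_j\|\ge q_1^\top(p_i-p_j)\ge r+d_{i,1}$.

## V. CONCLUSION

On a line, and for the data of Assumption 2, dissipative barrier feedback reduces the exponential amplification of a constant-gain PD chain to quadratic growth. With the divergent flow, the worst-case input is then superexponential. Any stronger power singularity makes it polynomial. In space, these bounds fail for the radial barrier and hold for three planar ones. Two questions are left open: 1) whether arbitrarily small disturbances also attain the input bound of Theorem 2, and 2) how the radial barrier scales in the plane, where the helical wave is not available.

## APPENDIX

### A. Proof of Lemma 1

*Item 1).* Suppose $v_{i-1}\ge-M(i-1)$ at all times, which is true for $i=1$. Whenever $v_i\le-Mi$, we have $\dot d_i\ge M$, and (2) gives $\dot v_i>-2+k_vM\ge0$. Since $v_i(0)\ge-Bi$, it follows that $v_i\ge-Mi$.

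If $w_i<-Mi-F(2)$, then $F(d_i)=v_i-w_i>F(2)$. Hence $d_i>2$ and $\dot w_i>0$. Together with $|w_i(0)|\le Ci$, this gives $w_i\ge-M'i$ for a constant $M'$.

*Item 2).* If $d_i\ge1+M'i/k_v$, then $v_i\ge w_i+k_v(d_i-1)\ge0$, so $\dot z_i\le0$. Therefore
$$\sup_t z_i\le\sup_t z_{i-1}+\max\{B,\,1+M'i/k_v\}.$$
Summing over the agents proves the claim.

*Item 3).* We have $\dot w_i\le d_i-2\kappa$. If $d_i\le\kappa$, then $w_i\dot w_i\le-\kappa w_i$, and (4) follows from $v_i+Mi\ge0$. If $d_i>\kappa$, then $w_i\le v_i-F(\kappa)\le v_i+Mi$, and (4) follows from $w_i\dot w_i\le d_iw_i-2\kappa w_i$. ∎

### B. Proof of Theorem 1

An agent is not affected by those behind it. It therefore suffices to prove the bounds for all $i\le n$ with $n^2$ in place of $i^2$. Put $W_i=w_1+\dots+w_i$. By (3),
$$\dot W_i\ge z_i-2i. \tag{6}$$
Consider
$$\mathcal L_i=\tfrac12w_i^2+\tfrac12z_i^2-Mi\,W_i .$$
When $w_i\ge0$, inequalities (4) and (6), with $d_i\le z_i$ and $v_i+Mi\ge0$, give
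$$\dot{\mathcal L}_i\le z_i(v_i+Mi)-\kappa w_i-z_iv_i-Mi(z_i-2i)=2Mi^2-\kappa w_i .$$

Choose $C_1\ge2M/\kappa$ such that $w_i(0)\le C_1n^2$ for all $i\le n$. Fix $T$ in the interval of existence. Let $w_{\max}=w_i(t_1)$ be the maximum of $w_j(t)$ over $j\le n$ and $t\le T$.

Suppose $w_{\max}>C_1n^2$, and let $t_0$ be the last time before $t_1$ at which $w_i=C_1n^2$. Then $\mathcal L_i$ does not increase on $[t_0,t_1]$. Using Lemma 1,
$$\begin{aligned}\tfrac12w_{\max}^2&\le\tfrac12C_1^2n^4+\tfrac12z_i(t_0)^2+Mi\,\big(W_i(t_1)-W_i(t_0)\big)\\&\le Cn^4+Mn^2(w_{\max}+M'n).\end{aligned}$$
So in all cases $w_{\max}\le Cn^2$, independently of $T$.

By concavity $F(d)\le F'(1)d$, so $v_i=w_i+F(d_i)\le Cn^2$. With Lemma 1, this proves item 1).

For $d\le1$, the quantity $-F(d)$ differs from $k_o\int_d^1\rho^{-\beta}d\rho$ by at most $k_v$. Hence, for $s$ larger than a constant,
$$F(d)\ge-s\ \Rightarrow\ d\ge\Delta(Cs),\qquad F(d)\le-s\ \Rightarrow\ d\le\Delta(cs). \tag{7}$$
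Item 2) follows from $F(d_i)=v_i-w_i\ge-Cn^2$. Item 3) follows from $\|u_i-u^*\|\le Cn^2(1+d_i^{-\beta})$. The state of (2) stays in a compact subset of $\{d_i>0\ \text{for all } i\}$, so the solution is global. ∎

### C. Proof of Theorem 2

Let $K=F'(1/4)$, a Lipschitz constant of $F$ on $[1/4,\infty)$. We first choose $\tau>0$ small, depending on $K$. We then choose $R$ large, depending on $\tau$ and $F$. In Steps 1–3, the constants in $O(\cdot)$ depend only on $K$.

*Step 1: a traveling wave.* We construct $\Phi:\mathbb R\to(0,\infty)$ with $\Phi(0)=R$ such that
$$\Phi'(x)=\int_x^{x+\tau}\Phi+F\big(\tfrac12+S(x)\big)-F\big(\tfrac12\big),\qquad S(x)=\Phi(x+\tau)-\Phi(x), \tag{8}$$
$$\tau\le\Phi'/\Phi\le\tau+O(\tau^2)\le2\tau. \tag{9}$$
For a continuous $\mu:\mathbb R\to[\tau,2\tau]$, set $\Phi(x)=R\exp\int_0^x\mu$. Let $\mathcal T\mu$ be the right-hand side of (8) divided by $\Phi(x)$. Then
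$$\tau\le\mathcal T\mu\le\tau e^{2\tau^2}+K(e^{2\tau^2}-1)=\tau+O(\tau^2).$$
Thus $\mathcal T$ maps this closed convex set of functions into itself. It is continuous for locally uniform convergence. On each compact interval, the functions $\mathcal T\mu$ have a common Lipschitz constant, so the image is relatively compact. The Schauder–Tychonoff theorem gives a fixed point, which satisfies (8) and (9).

With $L(t)=R+t^2/4$, define for $i\ge0$
$$\bar z_i(t)=L(t)+\frac i2-\Phi(t-i\tau),\qquad \bar w_i(t)=\int_{t-i\tau}^{t-i\tau+\tau}\Phi-\frac t2-F\big(\tfrac12\big).$$
Then $\bar d_i=\bar z_i-\bar z_{i-1}=\frac12+S(t-i\tau)$. By (8), these functions solve (3) with $\eta_i=0$ for $i\ge1$, except that $\bar z_0$ is not identically zero.

Let $(z_i,w_i)$ be the true solution, with $z_0\equiv0$ and the same initial values for $i\ge1$. Since $\bar z_0(0)=0$, we have
$$d_i(0)\in[\tfrac12,\tfrac12+R],\qquad v_i(0)=\Phi'(-i\tau)\in(0,2\tau R].$$
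So Assumption 2 holds with $B$ independent of $i$. By Theorem 1, the solution is global and has positive clearances.

*Step 2: arrival times.* Define $t_i$ by $\Phi(t_i-i\tau)=L(t_i)$, so that $t_0=0$. Since $|\dot L/L|\le1/(2\sqrt R)$, the function $\ln\Phi(t-i\tau)-\ln L(t)$ has derivative at least $\tau/2$. Its value at $t_{i-1}+\tau$ lies in $[-\tau/(2\sqrt R),0]$. Hence $t_i$ is well defined and, for large $R$,
$$\tau\le t_i-t_{i-1}\le\tau+\tau^2 .$$
Set
$$\ell_i=\tau^2L(t_i),\qquad E_i(t)=\ell_ie^{(t-t_i)/\tau},\qquad a_i=t_i-\frac\tau4,\qquad b_i=t_i+\frac\tau4 .$$
As $i\le t_i/\tau$, a large $R$ ensures $1+i+t_i\le\tau\ell_i$ for all $i$.

For $|t-t_i|\le2\tau$, (9) gives $\Phi(t-i\tau)=L(t_i)\big(1+\tau(t-t_i)+O(\tau^3)\big)$. Therefore
$$\bar z_i(t)=\ell_i\Big(\frac{t_i-t}{\tau}+O(\tau)\Big),\qquad \bar w_i(t)=\frac{\ell_i}{\tau}\big(1+O(\tau)\big). \tag{10}$$
Also $S\ge\tau^2\Phi$ by (9). So for $t\le t_i$,
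$$\bar d_i(t)\ge\tfrac12+\ell_ie^{2\tau(t-t_i)}\ge\tfrac12+E_i(t). \tag{11}$$

*Step 3: each agent follows the wave and then stays near the leader.* Put $C_*=10(K+1)$, $Z_0=0$ and, for $t\ge a_i$,
$$Z_i(t)=\sum_{j=1}^i\Big(1+\frac1{k_v}\max_{[a_j,t]}w_j^-\Big).$$
This function is nondecreasing in $t$. We prove two statements by induction, with all time intervals restricted to $t\ge0$:

- $(\mathrm A_i)$ On $[0,a_i]$, $\ J_i:=|z_i-\bar z_i|+|w_i-\bar w_i|\le C_*\tau E_i$.
- $(\mathrm B_i)$ On $[a_i,b_i]$, $\ z_i\le\ell_i/3$. On $[b_i,\infty)$, $\ z_i\le Z_i$.

For $i=0$, the first is vacuous and the second is trivial.

We first record a consequence of $(\mathrm A_1),\dots,(\mathrm A_i)$. By (10) and $\dot w_j\ge-1$, for $1\le j\le i$ and $t\ge a_j$,
$$w_j(t)\ge0.9\,\frac{\ell_j}{\tau}-(t-a_j)\ge0.9\Big(\tau R+\frac{\tau^3j^2}{4}\Big)-t. \tag{12}$$
Thus $\max_{[a_j,t]}w_j^-$ is at most $t$. It vanishes unless $t\ge0.9\,\tau R$ and $j\le3\tau^{-3/2}\sqrt t$. For large $R$, uniformly in $i$ and $t\ge a_i$, we obtain
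$$Z_i(t)\le1+\frac t\tau+\frac{3\,t^{3/2}}{k_v\tau^{3/2}}\,\mathbf 1_{\{t\ge0.9\tau R\}}\le\tau^3L(t). \tag{13}$$

Now assume both statements for all indices below $i$.

*Proof of $(\mathrm A_i)$.* On $[0,a_{i-1}]$ we have $|z_{i-1}-\bar z_{i-1}|\le3C_*\tau E_i$, because $E_{i-1}\le3E_i$. On $[a_{i-1},a_i]$, statement $(\mathrm B_{i-1})$, (13) and (10) give
$$0\le z_{i-1}\le\ell_i/3,\qquad |\bar z_{i-1}|\le\big(\tfrac34+O(\tau)\big)\ell_i,$$
while $E_i\ge\ell_ie^{-5/4-\tau}\ge\ell_i/4$. Hence $|z_{i-1}-\bar z_{i-1}|\le5E_i$ on all of $[0,a_i]$.

As long as $t\le a_i$ and $d_i\ge1/4$, (3) implies $\dot J_i\le(K+1)(J_i+5E_i)$ almost everywhere. Since $J_i(0)=0$, Gronwall's inequality gives
$$J_i\le\frac{5(K+1)}{1/\tau-K-1}\,E_i\le C_*\tau E_i .$$
This estimate in turn keeps $d_i$ at least $1/2$:

- On $[0,a_{i-1}]$, (11) gives $d_i\ge\frac12+E_i-4C_*\tau E_i\ge\frac12$.
- On $[a_{i-1},b_{i-1}]$, we have $z_i\ge(\frac34-O(\tau))\ell_i$ and $z_{i-1}\le\ell_i/3$, so $d_i\ge\ell_i/3$.
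- On $[b_{i-1},a_i]$, we have $z_i\ge(\frac14-O(\tau))\ell_i$ and $z_{i-1}\le\tau\ell_i$, so $d_i\ge\ell_i/5$.

Here $\ell_i\ge1/\tau$ is large. Thus $d_i$ cannot reach $1/4$ on $[0,a_i]$, and $(\mathrm A_i)$ holds. We have also shown that
$$d_i(t_{i-1})\ge\ell_i/3. \tag{14}$$

*Proof of $(\mathrm B_i)$.* For $t\ge a_i$ we have $z_{i-1}\le Z_{i-1}$. If $z_i>Z_i$, then $d_i>1+w_i^-/k_v$, and so
$$-\dot z_i=w_i+F(d_i)>w_i^+ .$$
Hence $z_i$ decreases while it exceeds $Z_i$, and it cannot cross $Z_i$ upward. By (12), the rate of decrease on $[a_i,b_i]$ is at least $0.8\,\ell_i/\tau$. This interval has length $\tau/2$, and $z_i(a_i)\le\ell_i/3$ by $(\mathrm A_i)$ and (10). So $z_i\le Z_i$ from time $b_i$ on. Finally, $Z_i\le\ell_i/3$ on $[a_i,b_i]$ by (13), so $z_i\le\ell_i/3$ there. The induction is complete.

*Step 4: the impact of agent $n$.* Constants may now depend on $\tau$ and $R$. Since $\ell_n\ge\tau^4n^2/4$, inequality (14) proves the bound on $\tilde e_n$.

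We next show that agent $n-1$ is comparatively slow when agent $n$ arrives. Let $T=a_n+\tau\le Cn$ and $D=Z_n(T)$. By (12), $w_j^-$ vanishes on $[a_j,T]$ unless $j\le C\sqrt n$. By Lemma 1, $w_j^-\le Cj$. Therefore $D\le Cn$.

For $1\le j\le n$ we have $0<z_j\le D$ on $[b_j,T]$. The mean value theorem gives $s_j\in[b_j,b_j+\tau/4]$ with $v_j(s_j)\le V_0:=4D/\tau$. Note that $s_j<a_{j+1}$. We claim that
$$v_j\le V_j:=\big(V_0^2+jD^2\big)^{1/2}\quad\text{on }[s_j,T].$$
By induction, starting from $v_0=0$, we have $v_{j-1}\le V_{j-1}$ on this interval. Wherever $v_j>V_{j-1}$, equation (2) gives $\dot v_j\le d_j\le z_j$, so $v_j^2+z_j^2$ does not increase. Every such excursion starts with $v_j=V_{j-1}$ and $z_j\le D$. This proves the claim. In particular,
$$v_{n-1}\le Cn^{3/2}\quad\text{on }[a_n,T].$$

On the same interval, (12) gives $w_n\ge w^0:=0.8\,\ell_n/\tau\ge cn^2$. At time $a_n$ we have $d_n\ge\ell_n/5\ge1$, so $F(d_n)\ge0$. At time $s_n$ we have $F(d_n)=v_n-w_n\le V_0-w^0<-w^0/2$ for large $n$. At some intermediate time, therefore, $F(d_n)=-w^0/2$.

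At that time, $d_n\le\Delta(cn^2)$ by (7), and
$$\dot d_n=v_{n-1}-w_n-F(d_n)\le Cn^{3/2}-w^0/2\le-w^0/4 .$$
Since $d_n<1$ and $\dot d_n<0$, all terms of the feedback have the same sign. Hence
$$\|u_n-u^*\|\ge k_o\,d_n^{-\beta}\,w^0/4\ge U(cn^2).$$
This proves the remaining assertions. ∎

### D. Proof of Theorem 3

*Step 1: compressing the tail.* Fix an odd integer $N$ with $2/(N\pi)+2e^{-N}\le\epsilon/2$. For large $n$, put
$$\omega=\sqrt{N/n},\qquad t_*=N\pi/\omega,\qquad \rho_i=(1-\epsilon/2)(1-\omega^2)^{n-i},$$
$$\chi(t)=\begin{cases}(\sin\omega t-\omega t\cos\omega t)/(N\pi),&0\le t\le t_*,\\ \cos\omega(t-t_*),&t\ge t_*.\end{cases}$$
The function $\chi$ is $C^1$, with $\chi(0)=\dot\chi(0)=\dot\chi(t_*)=0$ and $\chi(t_*)=1$. It satisfies
$$|\chi|\le1,\qquad|\dot\chi|\le\omega,\qquad|\omega^{-2}\ddot\chi+\chi|\le2/(N\pi).$$

Prescribe $d_i=1-\rho_i\chi\ge\epsilon/2$. Since $\rho_i-\rho_{i-1}=\omega^2\rho_i$, we have $v_i=\omega^{-2}(\rho_i-\rho_0)\dot\chi$. This motion solves (2) with
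$$\eta_i=\rho_i(\omega^{-2}\ddot\chi+\chi)-\rho_0\,\omega^{-2}\ddot\chi+F'(d_i)\rho_i\dot\chi .$$
As $\rho_0\le e^{-N}$, we get $|\eta_i|\le\epsilon/2+F'(\epsilon/2)\,\omega\le\epsilon$ for large $n$.

Let $m=\lfloor\epsilon n/(2N)\rfloor$ and $h=n-m$. For $i>h$ we have $\rho_i\ge(1-\epsilon/2)(1-m\omega^2)\ge1-\epsilon$. So at time $t_*$ all $v_i$ vanish, all clearances lie in $[\epsilon/2,1]$, and $d_i\le\epsilon$ for $i>h$.

*Step 2: the tail falls behind.* Move the time origin to $t_*$. Agents $i\le h$ continue the prescribed motion. For $i>h$, take
$$\eta_i=-\min\{d_i(t),d_i(0)\}\in[-\epsilon,0].$$
This feedback is Lipschitz, and the bounds of Theorem 1 make the solution global. It therefore generates admissible disturbance signals.

Put $\zeta_i=z_i(0)-z_i+t^2/2$, so that $\zeta_i(0)=\dot\zeta_i(0)=0$ and $d_i-d_i(0)=\zeta_{i-1}-\zeta_i$. Then $\ddot\zeta_h=1-(\rho_h-\rho_0)\cos\omega t\in[0,2]$. For $i>h$,
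$$\ddot\zeta_i=(\zeta_{i-1}-\zeta_i)^++F'(d_i)(\dot\zeta_{i-1}-\dot\zeta_i).$$
If $\dot\zeta_i<0\le\dot\zeta_{i-1}$, the right-hand side is positive. By induction, $\dot\zeta_i\ge0$ and $\zeta_i\ge0$ for all $i\ge h$.

Let $K'=F'(\epsilon/2)$. Integrating, and using $\zeta_i\ge0$ and the concavity of $F$, we obtain
$$\dot\zeta_i=\int_0^t(\zeta_{i-1}-\zeta_i)^++F(d_i)-F(d_i(0))\le\int_0^t\zeta_{i-1}+K'\zeta_{i-1}.$$
Choose $\lambda\ge1$ with $\lambda^{-2}+K'/\lambda\le1/e$. Since $\zeta_h\le t^2\le e^{\lambda t}$, induction gives $\zeta_{h+k}\le e^{\lambda t-k}$. With $T=m/\lambda$, which has order $n$, it follows that
$$z_n(t)\ge t^2/2-1\quad\text{on }[0,T].$$

*Step 3: a large gap and a small clearance.* At the new time origin, $0\le w_i\le-F(\epsilon/2)$. By (6),
$$W_n(T)\ge T^3/6-(2n+1)T\ge cn^3 .$$
Hence some agent $j$ has $w_j(T)\ge c_1n^2$, with $c_1>0$ a constant.

Let $d_{\max}=\max_{[0,T]}d_j$. By Lemma 1, $\frac{d}{dt}\frac12(w_j^+)^2\le d_{\max}(v_j+Mj)$. Integration yields
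$$\tfrac12c_1^2n^4\le C+d_{\max}\big(z_j(0)+MnT\big)\le C+Cn^2d_{\max}.$$
So $d_{\max}\ge cn^2$, which is the first assertion.

Since $\dot w_j\ge-2$, we have $w_j\ge c_1n^2/2$ on $[T,\,T+c_1n^2/4]$. Since $0<z_j\le Cn^2$, there is a time in this interval at which $v_j\le C$. At that time $F(d_j)\le C-c_1n^2/2$, and (7) gives the second assertion. ∎

### E. Proof of Proposition 1

Identify the plane orthogonal to $g^*$ with $\mathbb C$, and choose $\omega$ with $|H(\mathrm j\omega)|=\gamma$. Set
$$P_0=0,\qquad P_1=\frac{\epsilon/2}{k_p-\omega^2+\mathrm jk_v\omega},\qquad P_i=H(\mathrm j\omega)P_{i-1}\quad(i\ge2).$$
Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. For $\sigma>0$, prescribe
$$\tilde p_i(t)=\psi(\sigma t)\,P_i\,e^{\mathrm j\omega t}.$$
Then $\|e_i\|^2=(r+\delta)^2+\psi(\sigma t)^2|P_i-P_{i-1}|^2$. Thus $d_i\ge\delta$ and, for fixed $n$, $\dot d_i=O(\sigma)$ uniformly in time. The barrier term is therefore $O(\sigma)$.

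The disturbance that realizes this motion is
$$\xi_i=\psi(\sigma t)e^{\mathrm j\omega t}\big[(k_p-\omega^2+\mathrm jk_v\omega)P_i-(k_p+\mathrm jk_v\omega)P_{i-1}\big]+O(\sigma).$$
The bracket equals $\epsilon/2$ for $i=1$ and vanishes for $i\ge2$. Hence $\|\xi_i\|\le\epsilon$ for small $\sigma$. For $t\ge1/\sigma$,
$$\|\tilde e_n\|=|P_1|\,|H(\mathrm j\omega)-1|\,\gamma^{n-2}\ge c\,\epsilon\,\gamma^n .$$
∎
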